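\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Probabilistic state transfer for linear systems with packet dropouts: a counterexample and a short proof of a corrected criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Dilip on controllable single input systems of order $n$ with Bernoulli packet dropouts. It asserts that, if the eigenvalues are non-zero and have distinct moduli, then any $n$ received packets allow an arbitrary state transfer, so that the probability of a transfer is a binomial tail. We show that both assertions are false for every $n\ge3$. They hold exactly when any $n$ powers of the system matrix are linearly independent. We give short proofs of this property for positive eigenvalues, for non-zero eigenvalues whose successive moduli grow by a factor of at least $5$, and for almost every matrix. The same argument gives a sufficient condition for multi-input systems. Under the original assumptions alone, we give an explicit number of packets which always suffices, and we show that the binomial formula gives the probability of failure at time $T$ up to a relative error $O(1/T)$.
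\end{abstract}

\section{Introduction}
When a controller acts through a lossy network, only some of its inputs reach the plant, and one wants to know how many must arrive before the state can be steered freely. The usual model \cite{jkh} is
\begin{equation}\label{switch}
x(t+1)=Ax(t)+B\sigma(t)u(t),
\end{equation}
where $A\in\mathbb{C}^{n\times n}$, $B\in\mathbb{C}^{n\times m}$ and $\sigma(t)\in\{0,1\}$. We take the $\sigma(t)$ to be independent, each equal to $1$ with probability $p\in(0,1)$.

In \cite[Theorem 2]{dilip}, Dilip considers a controllable single input system whose eigenvalues are non-zero and have distinct moduli, and makes two claims for every horizon $T$.
\begin{itemize}
\item[(C1)] The controllability Gramian is positive definite exactly when at least $n$ packets arrive.
\item[(C2)] An arbitrary state transfer is possible with probability $\sum_{i=n}^T\binom{T}{i}p^i(1-p)^{T-i}$.
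\end{itemize}
\emph{This theorem cannot be proved at full strength, because it is false.} Both claims fail for the eigenvalues $1,2,-3$. We prove two replacements. Theorem~\ref{main} keeps the conclusions, identifies the hypothesis they need, and verifies it in four cases. Theorem~\ref{general} keeps the hypotheses and proves weaker conclusions.

The simplification comes from working with the matrices $A^k$ in place of the vectors $A^kB$. This removes the Hadamard factorization, the Schur product theorem and the invariant factor decomposition used in \cite{dilip}, and it treats any number of inputs at once. Beyond elementary linear algebra and counting, we use only Rolle's theorem and geometric series.

Several related results are known. In \cite[Theorems 4.1 and 4.4]{bh}, property (C1) for diagonalizable $A$ is reduced to generalized Vandermonde determinants, and it is proved for distinct positive eigenvalues from the positivity of Schur polynomials. Zero counting gives the analogous result for sampled continuous-time systems with real eigenvalues \cite{absil}; see \cite{klm} for sample counts in discrete time. Thus the positive case is not new, and we obtain it directly from Descartes' rule of signs.

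For distinct moduli, \cite[Lemma 5]{mo} expands the determinant into $n!$ terms and shows that it is non-zero when all the gaps between arrivals are large enough. Our Lemma~\ref{dom} gives an explicit gap, independent of $n$, and also permits one short gap. Its comparison of a dominant term with its neighbours is a classical device for locating roots \cite{ost}. Indeed, the root bounds of \cite[Theorem 1.5]{aknr} and the pigeonhole principle give our separated case with $9$ in place of $5$. None of these results is used in our proofs.

Section II fixes the notation and reduces the problem to the powers of $A$. Section III contains the counterexample, the two theorems and their counterparts for state estimation. Section IV concludes.

\section{Preliminaries}
We record a signal $\sigma(0),\ldots,\sigma(T-1)$ by the set
\[
K=\{T-1-t:\sigma(t)=1\}\subseteq\{0,\ldots,T-1\},
\]
so that $x(T)=A^Tx(0)+\sum_{k\in K}A^kBu(T-1-k)$.

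\begin{definition}
The controllability Gramian of the signal is
\[
W_K:=\sum_{k\in K}A^kBB^*(A^*)^k.
\]
We write $P(T)$ for the probability that $W_K$ is positive definite, and
\[
F_r(T):=\sum_{i=r}^T\binom{T}{i}p^i(1-p)^{T-i}
\]
for the probability that $|K|\ge r$.
\end{definition}

Since $v^*W_Kv=\sum_{k\in K}\|v^*A^kB\|^2$, we have $W_K>0$ exactly when the columns of the matrices $A^kB$, $k\in K$, span $\mathbb{C}^n$, that is, when an arbitrary state transfer is possible. There are $m|K|$ such columns, so
\begin{equation}\label{nec}
W_K>0\ \Longrightarrow\ |K|\ge l:=\lceil n/m\rceil.
\end{equation}

The following assumptions come from \cite{dilip}. The first holds throughout, and the second only where stated.
\begin{assum}\label{a1}
The pair $(A,B)$ is controllable.
\end{assum}
\begin{assum}\label{a2}
The matrix $A$ is non-singular and diagonalizable, and its distinct eigenvalues have distinct moduli.
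\end{assum}
We allow repeated eigenvalues, as the multi-input part of \cite{dilip} does. For $m=1$, the two assumptions together exclude them.

\begin{definition}
Let $d$ be the degree of the minimal polynomial of $A$. A set $J$ of $d$ non-negative integers is \emph{basic} if the matrices $A^k$, $k\in J$, are linearly independent. The powers of $A$ have \emph{full spark} if every such set is basic.
\end{definition}

\begin{lemma}\label{red}
If $K$ contains a basic set, then $W_K>0$. If $m=1$, then $d=n$ and the converse holds.
\end{lemma}
\begin{proof}
The polynomials in $A$ form a space of dimension $d$, so the powers indexed by a basic set span it. Hence, if $v^*A^kB=0$ for $k\in K$, then $v^*A^kB=0$ for all $k\ge0$, and $v=0$ by controllability.

For $m=1$, the map $f(A)\mapsto f(A)B$ takes this space onto $\mathbb{C}^n$. As $d\le n$, it is an isomorphism. So if the vectors $A^kB$, $k\in K$, contain a basis, then $K$ contains a basic set.
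\end{proof}

\section{Probabilistic state transfer and state estimation}
\subsection{Probabilistic state transfer}
We first show that Assumptions \ref{a1} and \ref{a2} imply neither (C1) nor (C2).

\begin{example}\label{ex}
Let $A=\mathrm{diag}(1,2,-3)$ and $B=[1\ 1\ 1]^*$. Both assumptions hold. The signal $\sigma=(1,0,1,1)$ delivers $n=3$ packets and has $K=\{0,1,3\}$. However,
\[
(z-1)(z-2)(z+3)=z^3-7z+6,
\]
so $A^3B=7AB-6B$ and $W_K$ is singular. Explicitly, $[5\ {-4}\ {-1}]$ annihilates
\[
[\,B\ \ AB\ \ A^3B\,]=\begin{bmatrix}1&1&1\\1&2&8\\1&-3&-27\end{bmatrix}.
\]
The other three-element subsets of $\{0,1,2,3\}$ are basic, since every annihilating polynomial of degree at most $3$ is a scalar multiple of the one above. Thus $P(4)=p^4+3p^3(1-p)$, whereas (C2) predicts $p^4+4p^3(1-p)$.

For any $n\ge3$, take $B=[1\ \cdots\ 1]^*$ and
\begin{equation}\label{family}
A=\mathrm{diag}(1,2,\ldots,2^{n-2},\,1-2^{n-1}),
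\end{equation}
whose first $n-1$ entries are successive powers of $2$. Both assumptions hold. The trace is zero, so the characteristic polynomial has no term $z^{n-1}$. Hence $W_K$ is singular for $K=\{0,\ldots,n\}\setminus\{n-1\}$, and $P(n+1)<F_n(n+1)$. \hfill$\square$
\end{example}

\begin{remark}
The proof in \cite{dilip} infers that $[\lambda_i^k]_{i\le n,\,k\in K}$ has full rank because the eigenvalues $\lambda_i$ are distinct. This can fail when the exponents are not consecutive. The multi-input statement that $d$ packets suffice \cite[Theorem 3]{dilip} and the lower bound in \cite[Theorem 4]{dilip} fail too. With the third order pair above, use either $(A,[B\ B])$ or $(A\oplus A,B\oplus B)$, each of which has $d=3$. \hfill$\square$
\end{remark}

Distinct moduli do help when the exponents are spread out. Under Assumption~\ref{a2} there are $d$ distinct eigenvalues. Order them by modulus and fix $\rho>1$ such that
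\[
|\lambda_{i+1}|\ge\rho|\lambda_i|\qquad(1\le i<d).
\]
Put $\theta=\rho^{-1/2}$, and let $g$ and $h$ be the least positive integers with
\begin{equation}\label{gh}
\rho^g\ge5,\qquad \theta+\frac{2\theta^h}{1-\theta^h}<1.
\end{equation}

\begin{lemma}\label{dom}
Under Assumption~\ref{a2}, a set $\{k_1<\cdots<k_d\}$ with gaps $\delta_j=k_{j+1}-k_j$ is basic if either
\begin{enumerate}
\item every gap is at least $g$, or
\item at most one gap is less than $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
A linear relation among the $A^{k_j}$ is also a relation among the columns of $[\lambda_i^{k_j}]$. Rescale these columns by setting $M_{ij}=w_j\lambda_i^{k_j}$, where $w_1=1$ and $w_{j+1}=w_j|\lambda_j\lambda_{j+1}|^{-\delta_j/2}$. It suffices to show that
\[
s_i:=\sum_{j\ne i}|M_{ij}/M_{ii}|<1\quad\text{for all } i,
\]
because then $(Mc)_i\ne0$ whenever $c\neq0$ and $|c_i|$ is maximal. We have
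\[
\left|\frac{M_{i,j+1}}{M_{ij}}\right|=\left(\frac{|\lambda_i|}{\sqrt{|\lambda_j\lambda_{j+1}|}}\right)^{\delta_j}.
\]
Walk along row $i$ away from the diagonal, in either direction. By this formula, a step across a gap $\delta$ multiplies the modulus by at most $\theta^{\delta}$ if it is the first step, and by at most $\theta^{3\delta}$ otherwise.

In case 1), $\theta^\delta\le5^{-1/2}$ for every gap, so
\[
s_i\le\frac{2\cdot5^{-1/2}}{1-5^{-3/2}}=\frac{10}{\sqrt{125}-1}<1.
\]
In case 2), the entry reached by the step across the short gap, if there is one, contributes at most $\theta$. Every other step has a factor of at most $\theta^h$. Hence $s_i\le\theta+2(\theta^h+\theta^{2h}+\cdots)<1$.
\end{proof}

We can now state the corrected criterion.

\begin{theorem}\label{main}
Let $(A,B)$ be controllable and $0<p<1$.
\begin{enumerate}
\item If the powers of $A$ have full spark, then $W_K>0$ whenever $|K|\ge d$, and $F_d(T)\le P(T)\le F_l(T)$.
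\item For $m=1$, each of (C1) and (C2) holds for all $T$ if and only if the powers of $A$ have full spark.
\item The powers of $A$ have full spark in each of these cases:
\begin{itemize}
\item[(a)] all eigenvalues of $A$ are real and positive, whether or not $A$ is diagonalizable;
\item[(b)] Assumption~\ref{a2} holds with $\rho\ge5$;
\item[(c)] Assumption~\ref{a2} holds and $d\le2$;
\item[(d)] $A$ lies outside a certain set of Lebesgue measure zero in $\mathbb{R}^{n\times n}$, or in $\mathbb{C}^{n\times n}$.
\end{itemize}
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1) follows from Lemma~\ref{red} and \eqref{nec}. For $m=1$ we have $d=l=n$, so full spark gives (C1) and (C2). Conversely, suppose a set $J$ of size $n$ is not basic, and let $T>\max J$. The event $K=J$ has positive probability, and $W_J$ is singular by Lemma~\ref{red}. So (C1) fails, and $P(T)<F_n(T)$ by \eqref{nec}. This proves 2).

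For (a), a relation among $d$ powers of $A$ is a non-zero polynomial $f$ with at most $d$ terms which is divisible by the minimal polynomial. The latter is real, so on taking real or imaginary parts of the coefficients we may assume that $f$ is real. Now $f$ has at least $d$ positive roots, counted with multiplicity. This contradicts Descartes' rule that a non-zero real polynomial has fewer positive roots than terms. (Dividing by the lowest power of $z$ and differentiating removes one term and, by Rolle's theorem, lowers the number of positive roots by at most one. A monomial has none.)

Case (b) is the first case of Lemma~\ref{dom}, with $g=1$. Case (c) is the second, since there is at most one gap.

For (d), let $e=[1\ \cdots\ 1]^*$. For each set $J$ of size $n$, $\det[A^ke]_{k\in J}$ is a polynomial in the entries of $A$. It is non-zero at $\mathrm{diag}(1,2,\ldots,n)$ by (a) and Lemma~\ref{red}, so its zero set has measure zero. Outside the union of these countably many sets, any $n$ powers of $A$ are independent, and in particular $d=n$.
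\end{proof}

Next, we show what the assumptions of \cite{dilip} give with no further condition.

\begin{theorem}\label{general}
Let Assumptions \ref{a1} and \ref{a2} hold, let $0<p<1$, and put $N=g(d-1)+1$, where $g=\lceil\log5/\log\rho\rceil$.
\begin{enumerate}
\item $W_K>0$ whenever $|K|\ge N$. Hence $F_N(T)\le P(T)\le F_l(T)$.
\item For $m=1$ and fixed $A$, $B$ and $p$, as $T\to\infty$,
\begin{equation}\label{asym}
1\le\frac{1-P(T)}{1-F_n(T)}\le1+O(1/T).
\end{equation}
The order $1/T$ is attained by the third order system of Example~\ref{ex}.
\end{enumerate}
\end{theorem}
\begin{proof}
If $|K|\ge N$, take the elements of $K$ in positions $1,g+1,\ldots,g(d-1)+1$ in increasing order. Their gaps are at least $g$. Part 1) follows from Lemmas \ref{red} and \ref{dom} and from \eqref{nec}.

For 2), call $K$ \emph{bad} if $|K|\ge n$ and $W_K$ is singular. By \eqref{nec}, $F_n(T)-P(T)$ is the probability that $K$ is bad. For $n\le2$ this is zero by Theorem~\ref{main}, so let $n\ge3$.

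Cut a bad set into blocks at its gaps of length at least $h$. There are at most $n-2$ blocks. Otherwise, choose one element from each of $n-1$ blocks and one further element of $K$. At most one pair of these lies in a common block, so they form a basic set by Lemma~\ref{dom}, and Lemma~\ref{red} gives $W_K>0$.

By 1), a bad set has fewer than $N$ elements, so each block has diameter less than $Nh$. A block is therefore determined by its least element and one of at most $2^{Nh}$ shapes. Thus there are $O(T^{n-2})$ bad sets, each of probability at most $(1-p)^{T-N}$. On the other hand,
\[
1-F_n(T)=\sum_{i<n}\binom{T}{i}p^i(1-p)^{T-i}
\]
has exact order $T^{n-1}(1-p)^T$. Dividing gives \eqref{asym}.

In Example~\ref{ex} with $n=3$, all $T-3$ translates of $\{0,1,3\}$ are bad. Their total probability is $(T-3)p^3(1-p)^{T-3}$, so the relative error is at least a positive constant times $1/T$ for large $T$.
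\end{proof}

\begin{remark}
The average energy formulas of \cite[Theorem 5]{dilip} invert $W_K$ for every $K$ with $|K|\ge d$. This is legitimate under full spark, but not in Example~\ref{ex}. The determinant measure for actuator placement in \cite{dilip} is unaffected, because singular Gramians contribute zero to it. \hfill$\square$
\end{remark}

\subsection{Probabilistic state estimation}
Let $x(t+1)=Ax(t)$, and suppose that $y(t)=Cx(t)$ is received at the times in $K=\{0\le t<T:\sigma(t)=1\}$. These outputs determine $x(0)$ exactly when
\[
\sum_{k\in K}(A^*)^kC^*CA^k>0.
\]
This matrix is $W_K$ for the pair $(A^*,C^*)$, and $K$ has the same distribution as before. Passing from $A$ to $A^*$ preserves $d$, $\rho$, Assumption~\ref{a2} and full spark. Hence Theorems \ref{main} and \ref{general} hold for state estimation when $(C,A)$ is observable, with $m$ the number of outputs. Example~\ref{ex} carries over with $C=B^*$.

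\section{Conclusion and future work}
Distinct non-zero moduli do not ensure that $n$ packets suffice for a controllable single input system of order $n\ge3$. The exact condition is that any $n$ powers of $A$ be independent. Descartes' rule verifies it for positive eigenvalues, and diagonal dominance verifies it for well separated moduli. Under the assumptions of \cite{dilip} alone, the binomial formula for the probability of failure remains asymptotically exact.

We have not determined the best constant, independent of the dimension, that can replace $5$ in Theorem~\ref{main}. It is at least $2$, since the matrices \eqref{family} admit $\rho=2-2^{2-n}$.

\end{document}
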